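# Low-Rank Recovery under Restricted Isometry Is P-Hard for Randomized Polylogarithmic-Depth Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under restricted isometry, hard thresholding pursuit (HTP) recovers an $s$-sparse vector in $O(s)$ iterations, however unequal its entries are. We ask whether a count of this kind is forced by the problem itself, and we answer the question for low-rank matrices.

Recovering a low-rank matrix from noiseless measurements, or only finding its rank, is P-hard under randomized reductions of polylogarithmic depth and quasi-polynomial size. This holds for every fixed restricted isometry constant, however small. A circuit of size $T$ becomes an instance of rank $r=O(T\log T)$. Hence recovery in polylogarithmic depth would give all polynomial-size circuits polylogarithmic depth. Recovery to relative error $\varepsilon$ in depth $r^\alpha$ or $(\log(1/\varepsilon))^\alpha$, with $\alpha<1$ and quasi-polynomial work, would reduce the depth of every circuit of size $T$ to $T^\alpha\,\mathrm{polylog}\,T$.

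As a companion result, a matrix form of HTP needs $O(r\log\log(1/\varepsilon))$ iterations in exact arithmetic when $\delta_{5r}\le 1/8$. The hard operators are worst-case ones, and the hardness proof does not cover sparse vectors.

## 1. Introduction

Shen & Li (2017) showed that HTP finds the support of an $s$-sparse signal in $O(s\kappa\log\kappa)$ iterations, where $\kappa$ is the restricted condition number. They need conditions on the sparsity parameter and on the weakest entry of the signal. Their count, like those of Needell & Tropp (2009) and Bouchot et al. (2016), does not depend on the ratio between the largest and smallest entries. These proofs find the components from large to small, and pay for each scale in turn.

Is that payment necessary? Once the support is known, the remaining linear system can be solved in polylogarithmic parallel time. One might therefore hope that a better pursuit, using Newton steps or polynomially many least-squares solves at once, needs far fewer than $s$ rounds.

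We study this question for matrices, where the rank takes the place of $s$. The observations are
$$
y=\mathcal A(\bar X)+\xi,\qquad \bar X\in\mathbb R^{d\times d},\qquad \operatorname{rank}\bar X\le r .
$$
The restricted isometry (RIP) constant $\delta_K(\mathcal A)$ is the least $\delta$ such that
$$
(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2\quad\text{whenever }\operatorname{rank}X\le K .
$$

When $\delta_{5r}$ is small, this is a standard example of an easy nonconvex problem. Nuclear norm minimization solves it (Recht et al., 2010), and projected gradient descent converges linearly (Jain et al., 2010). We prove that it can nevertheless carry out an arbitrary computation, one step per singular value.

- **Simulation.** Every circuit of size $T$ can be encoded in a noiseless RIP instance of rank $O(T\log T)$ and dimension $2^{O(\log^2T)}$. The rank of the solution reveals the output of the circuit. The encoding is randomized and has depth $O(\log^3T)$ (Theorem 4).
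- **Lower bounds.** Unless all circuits admit a polynomial parallel speed-up with quasi-polynomial work, no solver with quasi-polynomial work can lower the exponent of $r$ or of $\log(1/\varepsilon)$ in its depth below one (Corollary 5).
- **Upper bound.** If $\delta_{5r}\le1/8$, a matrix form of HTP attains both exponents in its iteration count (Theorem 6).

The main obstacle is that RIP rules out the usual gate gadgets. Suppose that a gadget receives two bits additively, so that its four possible measurement vectors satisfy $y_{00}+y_{11}=y_{01}+y_{10}$. Then RIP forces the same relation on the four low-rank solutions, and the gadget computes only affine functions. We instead store the whole memory of the computation as a tensor product, and compress it along a binary tree. Each compression can be undone by recovering one rank-one matrix, and this gives access to any memory cell.

### 1.1. Related Work

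Lee & Bresler (2010) state a bound of $6(r+1)$ iterations for a matrix version of CoSaMP. Gauss–Newton methods converge quadratically once the error is small compared with the least nonzero singular value (Luo et al., 2020; Zilber & Nadler, 2022). Theorem 6 combines their least-squares step with the scale counting of Shen & Li (2017, Theorem 20). It serves as a self-contained benchmark. The main contribution is the hardness result, which limits how far such fast local convergence can be made global.

Linear programming is P-complete (Dobkin et al., 1979), but its hard instances need not satisfy any recovery condition. Certifying RIP is NP-hard (Bandeira et al., 2013; Tillmann & Pfetsch, 2014). Lin et al. (2026) give a conditional barrier for sparse least squares with a large condition number. In our setting RIP is promised and the restricted condition number is close to one. We know of no published P-hardness result in this regime.

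Compressing a tensor product along a tree is the recursive sketch of Ahle et al. (2020). Describing a position in a tree by a subtree and its context is the zipper of Huet (1997). Ordering a computation by geometric scales appears in Karloff & Ruzzo (1989). Tracking exponents through a P-hardness reduction follows Condon (1994).

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and logarithms are to base two. The singular values of $\bar X$ are $\sigma_1\ge\sigma_2\ge\cdots$. The least nonzero one is $\sigma_{\min}$, and $\tau_j=(\sum_{i>j}\sigma_i^2)^{1/2}$. The standard basis of $\mathbb R^2$ is $\mathbf e_0,\mathbf e_1$. Circuits consist of NAND gates of fan-in two, and their size counts inputs and gates.

## 2. The Key Analysis

### 2.1. A Compressed Memory

Fix integers $h\ge2$ and $K\ge1$, and let $0<\theta\le1/6$. Let $\Lambda$ be the least power of four with $\Lambda\ge4C_0\theta^{-2}K$, where $C_0$ is the absolute constant of Lemma 7. Put
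$$
D_0=2,\qquad D_i=\Lambda^i\quad(1\le i\le2h),\qquad D=D_{2h}.
$$
For $1\le\ell\le h$, draw linear maps
$$
\mathcal S_\ell:\mathbb R^{D_{h-\ell}\times D_{h-\ell}}\to\mathbb R^{D_{h-\ell+1}},\qquad
\mathcal S'_\ell:\mathbb R^{D_{h-\ell}\times D_{h+\ell-1}}\to\mathbb R^{D_{h+\ell}} .
$$
Their entries are independent random signs divided by the square root of the output dimension. We call these maps sketches.

Consider the complete binary tree with its root at level $0$ and $w=2^h$ leaves at level $h$. A memory state $z\in\{0,1\}^w$ assigns a bit to each leaf. A node $v$ at level $\ell$ receives an *inside vector* $a_v\in\mathbb R^{D_{h-\ell}}$ and an *outside vector* $c_v\in\mathbb R^{D_{h+\ell}}$.

- At a leaf, $a_v=\mathbf e_{z_v}$. If $u$ has left and right children $v_0,v_1$ at level $\ell$, then $a_u=\mathcal S_\ell(a_{v_0}a_{v_1}^\top)$.
- At the root, $c_v$ is the first basis vector. If $v$ is at level $\ell\ge1$, with parent $u$ and sibling $v'$, then $c_v=\mathcal S'_\ell(a_{v'}c_u^\top)$.

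A head moves on the tree and carries one control bit $q$. To a node $v$, and to the edge from $v$ to its parent $u$, we attach
$$
\psi_v(z,q)=\mathbf e_q\otimes a_v\otimes c_v,\qquad
M_v(z,q)=a_{v'}\,(\mathbf e_q\otimes a_v\otimes c_u)^\top .
$$
The vectors at both ends of an edge turn out to be RIP measurements of the same rank-one matrix.

**Proposition 1.** *With probability at least $1-2he^{-4K}$, the following hold.*

1. *For every node $v$ with parent $u$, there are linear maps $\mathcal U_v$ and $\mathcal D_v$ such that, for all $(z,q)$,*
$$
\mathcal U_v(M_v(z,q))=\psi_u(z,q),\qquad \mathcal D_v(M_v(z,q))=\psi_v(z,q).
$$
*Both maps have $\delta_K\le\theta$ and operator norm at most $D$.*
2. *Let $v$ be a leaf and $f:\{0,1\}^2\to\{0,1\}^2$. There is a linear map of norm at most $2$ that sends every $\psi_v(z,q)$ to $\psi_v(z',q')$, where $(q',z'_v)=f(q,z_v)$ and the other bits are unchanged.*
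3. *For every non-root node $v$ and all $(z,q)$, we have $2^{-w}\le\|M_v(z,q)\|\le2^w$.*

### 2.2. Chaining Recovery Problems

The next result merges a sequence of recovery problems, each fed by the solution of the previous one, into a single problem.

**Proposition 2.** *Let $0<\theta\le1/6$ and $\eta>0$. Suppose that the linear maps $\mathcal G_t:\mathbb R^{m_t\times m'_t}\to\mathbb R^{n_t}$, $1\le t\le r$, have $\delta_K\le\theta$. Suppose that the linear maps $\mathcal B_t:\mathbb R^{m_{t-1}\times m'_{t-1}}\to\mathbb R^{n_t}$, $2\le t\le r$, have operator norm at most $\theta/\eta$.*

*In a $d\times d$ matrix $X$, fix blocks $X_t$ of size $m_t\times m'_t$ that share no rows or columns. Let $X_{\rm off}$ list all other entries, and define*
$$
\mathcal A_0(X)=\Big(\mathcal G_1(X_1),\ \big(\mathcal G_t(X_t)-\eta\,\mathcal B_t(X_{t-1})\big)_{t=2}^r,\ X_{\rm off}\Big).
$$
*Then $\delta_K(\mathcal A_0)\le5\theta$. Moreover, suppose that*
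$$
\mathcal G_t(M_t)=\mathcal B_t(M_{t-1}),\qquad 2\le t\le r. \tag{1}
$$
*Then the matrix $\bar X$ with blocks $\eta^{t-1}M_t$ and zeros elsewhere satisfies*
$$
\mathcal A_0(\bar X)=(\mathcal G_1(M_1),0,\dots,0).
$$

The measurements can thus be written down without knowing $M_2,\dots,M_r$.

### 2.3. HTP for Matrices

Let $F(X)=\frac12\|y-\mathcal A(X)\|^2$ and $X^0=0$. One iteration has three steps.

- **(HTP1)** Compute $B=X^t-\nabla F(X^t)$.
- **(HTP2)** Let $Z$ be a best approximation of $B$ of rank at most $r$. Let $P$ and $Q$ be the orthogonal projectors onto its column and row spaces. Set $\mathcal T=\{X:(I-P)X(I-Q)=0\}$.
- **(HTP3)** Let $X^{t+1}$ minimize $F$ over $\mathcal T$.

The linear space $\mathcal T$ plays the role of the support set. Each of its elements equals $PX+(I-P)XQ$, and so has rank at most $2r$. We write $E_t=\|X^t-\bar X\|$ and use two assumptions.

- **(A1)** $\delta_{5r}(\mathcal A)\le1/8$, and $1\le\operatorname{rank}\bar X\le r$.
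- **(A2)** The target error $\zeta>0$ satisfies $\zeta\ge20\|\xi\|$.

**Proposition 3.** *Assume (A1) and (A2), and put $\sigma_0=\infty$. If $E_{t+1}>\zeta$, then $E_{t+1}\le E_t/2$, and*
$$
E_{t+1}\le\max\Big\{\frac{E_t^2}{2\sigma_j},\ \frac52\,\tau_j\Big\}\qquad\text{for all }0\le j\le\operatorname{rank}\bar X. \tag{2}
$$

## 3. Main Results

### 3.1. Hardness

Fix any $\delta\in(0,1)$ and any integer $c\ge5$. Implied constants in this subsection may depend on both.

**Theorem 4.** *Let $\Gamma$ be a circuit of size $T\ge4$ with $g\ge1$ gates, the last of which is its output. Put $r=6g\lceil\log T\rceil$. There is a randomized construction of a linear map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^n$, with*
$$
d=2^{O(\log^2T)},\qquad n=O(rd),
$$
*and of a vector $y(x)$ for each input $x$ of $\Gamma$. The pair $(\mathcal A,y(x))$ has dyadic entries. It is computed from $\Gamma$, $x$ and the random bits in size $2^{O(\log^2T)}$ and depth $O(\log^3T)$.*

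*With probability at least $0.99$, we have $\delta_{cr}(\mathcal A)\le\delta$, and for every $x$ there is a matrix $\bar X$ with the following properties.*

1. *$y(x)=\mathcal A(\bar X)$ and $\operatorname{rank}\bar X=r-1+\Gamma(x)$.*
2. *The nonzero singular values of $\bar X$ lie in $[2^{-\beta},2^\beta]$, for an integer $\beta=O(T\log^3T)$ that does not depend on $x$.*
3. *A fixed block of $\bar X$ is zero if $\Gamma(x)=0$, and has norm at least $2^{-\beta}$ if $\Gamma(x)=1$.*

Circuit evaluation is P-complete (Ladner, 1975), so this is the announced hardness result. The theorem uses no complexity assumption. The number of measurements has the optimal order for rank $r$.

To state the consequences, define an *instance* to consist of dyadic $\mathcal A$ and $y$, together with parameters $r$, $R\ge2$ and $\varepsilon\le1/2$. It comes with the promise that
$$
\delta_{cr}(\mathcal A)\le\delta,\qquad y=\mathcal A(\bar X),\qquad 1\le\operatorname{rank}\bar X\le r,\qquad \sigma_1/\sigma_{\min}\le R .
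$$
Let $N$ be its bit length.

A *solver* is a family of circuits, one for each choice of dimensions, bit lengths and parameters, that performs one of two tasks. Either it outputs $\operatorname{rank}\bar X$, or it outputs, in binary, a matrix within $\varepsilon\|\bar X\|$ of $\bar X$. It may use random bits and fail with probability $1/3$.

**Corollary 5.** *Let $0\le\alpha<1$. Suppose that some solver has size $2^{\mathrm{polylog}\,N}$ and depth*
$$
\big(r+\log R+\log(1/\varepsilon)\big)^\alpha\,\mathrm{polylog}\,N .
$$
*Then every circuit of size $T$ is equivalent to a circuit of size $2^{\mathrm{polylog}\,T}$ and depth $T^\alpha\,\mathrm{polylog}\,T$.*

For $\alpha=0$, the conclusion gives every language in P nonuniform circuits of polylogarithmic depth. For $0<\alpha<1$, it is a polynomial parallel speed-up of all circuits. For comparison, the classical general depth bound is $O(T/\log T)$ (Paterson & Valiant, 1976). Ruling out either conclusion is an assumption at least as strong as $\mathrm P\ne\mathrm{NC}$.

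The corollary also applies to the iteration count of any method whose iterations have polylogarithmic depth and quasi-polynomial size. At polynomial precision, such an iteration may multiply matrices, sort, and solve polynomially many linear systems in parallel (Csanky, 1976).

### 3.2. Iteration Complexity of HTP

**Theorem 6.** *Assume (A1) and (A2), and run (HTP1)–(HTP3) in exact arithmetic. If $\zeta\le\sigma_1$, then $E_t\le\zeta$ for all*
$$
t\ge11r+r\log\Big(1+\frac1r\log\frac{\sigma_1}{\zeta}\Big). \tag{3}
$$
*If $\zeta\le\sigma_{\min}$, then $E_t\le\zeta$ also for all*
$$
t\ge2+\log\frac{\sqrt r\,\sigma_1}{\sigma_{\min}}+\log\log\frac{2\sigma_{\min}}{\zeta}. \tag{4}
$$

If $E_t\le\zeta<\sigma_{\min}/2$, Weyl's inequality shows that $\operatorname{rank}\bar X$ is the number of singular values of $X^t$ above $\zeta$. Up to logarithmic factors, HTP therefore identifies the rank in $\min\{r,\log R\}$ iterations. By Corollary 5, replacing this count by a smaller power of it, with iterations of the kind described above, would speed up every circuit.

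## 4. Conclusion

Restricted isometry makes low-rank recovery tractable, but the order in which the scales of the signal are uncovered can encode any computation. Three questions are not settled here.

- Can the reduction be made deterministic and of polynomial size?
- Does the same hardness hold for Gaussian operators, or for positive semidefinite signals?
- Does Theorem 4 hold for sparse vectors? Our proof uses the fact that an $m\times m$ rank-one matrix has $O(m)$ degrees of freedom, whereas sparsity multiplies under tensor products.

## A. Technical Lemmas

The first lemma adapts the covering argument of Candès & Plan (2011). It uses two published facts.

- The $m\times m'$ matrices of unit norm and rank at most $K$ contain a $\rho$-net of size at most $(9/\rho)^{(m+m'+1)K}$, for $0<\rho<1$ (Candès & Plan, 2011, Lemma 3.1).
- If $G$ has $n$ rows and independent entries $\pm1/\sqrt n$, then for every vector $v$ and $0<\rho<1$ (Achlioptas, 2003),
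$$
\Pr\big(\big|\|Gv\|^2-\|v\|^2\big|>\rho\|v\|^2\big)\le2e^{-n\rho^2/12}.
$$

**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal L$ be a linear map on $\mathbb R^{m\times m'}$ with $\|\mathcal L(X)\|^2\le2\|X\|^2$ whenever $\operatorname{rank}X\le K$. Let $0<\theta<1$, and let $G$ be as above with $n\ge C_0\theta^{-2}K(m+m')$. Then, with probability at least $1-e^{-K(m+m')}$,*
$$
\big|\|G\mathcal L(X)\|^2-\|\mathcal L(X)\|^2\big|\le\theta\|X\|^2\quad\text{whenever }\operatorname{rank}X\le K .
$$

*Proof.* Define
$$
b(X,Y)=\langle G\mathcal L(X),G\mathcal L(Y)\rangle-\langle\mathcal L(X),\mathcal L(Y)\rangle,
$$
and let $\mu$ be the maximum of $|b|$ over pairs of unit matrices of rank at most $K$. Take a $1/8$-net $\mathcal N$ as above.

Apply the concentration bound with $\rho=\theta/4$ to all vectors $\mathcal L(X\pm Y)$ with $X,Y\in\mathcal N$. The total failure probability is at most $4|\mathcal N|^2e^{-n\theta^2/192}$, which is at most $e^{-K(m+m')}$ for large $C_0$. Outside this event, polarization gives
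$$
|b(X,Y)|\le\frac\rho2\big(\|\mathcal L(X)\|^2+\|\mathcal L(Y)\|^2\big)\le\frac\theta2,\qquad X,Y\in\mathcal N .
$$

A unit matrix of rank at most $K$ differs from a net point by a matrix of rank at most $2K$ and norm at most $1/8$. By the singular value decomposition, this difference is a sum of two matrices of rank at most $K$ whose norms add up to at most $\sqrt2/8$. Approximating the two arguments of $b$ in turn gives $\mu\le\theta/2+(\sqrt2/4)\mu$. Hence $\mu\le\theta$. ∎

**Lemma 8.** *If $\operatorname{rank}X+\operatorname{rank}Y\le K$, then*
$$
|\langle\mathcal A(X),\mathcal A(Y)\rangle-\langle X,Y\rangle|\le\delta_K(\mathcal A)\,\|X\|\,\|Y\|.
$$

*Proof.* We may assume that $X$ and $Y$ have unit norm. By polarization, the left side is at most $\frac14\delta_K(\|X+Y\|^2+\|X-Y\|^2)=\delta_K$. ∎

The last lemma is a truncated form of the tangent space estimate of Wei et al. (2016).

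**Lemma 9.** *Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of a matrix $Z$, and let $W=(I-P)\bar X(I-Q)$. Then $\|W\|\le\|Z-\bar X\|$. With $\sigma_0=\infty$, we also have*
$$
\|W\|\le\frac{\|Z-\bar X\|^2}{\sigma_j}+\tau_j,\qquad 0\le j\le\operatorname{rank}\bar X .
$$

*Proof.* We have $(I-P)Z=0$ and $Z(I-Q)=0$, which gives the first claim. The case $j=0$ says that $\|W\|\le\|\bar X\|$.

For $j\ge1$, let $Y$ be the sum of the first $j$ terms in a singular value decomposition of $\bar X$. Then $Y=\bar XY^\dagger\bar X$, so
$$
(I-P)Y(I-Q)=(I-P)(\bar X-Z)\,Y^\dagger\,(\bar X-Z)(I-Q).
$$
The pseudoinverse $Y^\dagger$ has operator norm $1/\sigma_j$, and $\|\bar X-Y\|=\tau_j$. The triangle inequality finishes the proof. ∎

## B. Proofs for Section 2

### B.1. Proof for Prop. 1

*Proof.* Each sketch maps into some $\mathbb R^{D_{i+1}}$ and acts on matrices whose sides lie between $2$ and $D_i$. The choice of $\Lambda$ gives $D_{i+1}\ge2C_0\theta^{-2}KD_i$. Apply Lemma 7 with $\mathcal L$ equal to the identity. With probability at least $1-2he^{-4K}$, all $2h$ sketches have $\delta_K\le\theta$. We work on this event.

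Viewed as a matrix, a sketch has at most $D^2$ columns, each of unit norm. Its operator norm is therefore at most $D$.

**Part 1.** Let $v$ be at level $\ell$. Index the columns of a matrix $M$ of the same shape as $M_v$ by triples $(p,i,k)$, corresponding to the factors $\mathbf e_q$, $a_v$ and $c_u$.

To define $\mathcal U_v(M)$, fix $(p,k)$ and take the submatrix formed by the columns $(p,\cdot,k)$. Transpose it if $v$ is a left child. Apply $\mathcal S_\ell$, and store the result in positions $(p,\cdot,k)$ of the output. For $M=M_v$, the submatrix is $(\mathbf e_q)_p(c_u)_k\,a_{v'}a_v^\top$, and the result is $(\mathbf e_q)_p(c_u)_k\,a_u$. Thus $\mathcal U_v(M_v)=\psi_u$.

To define $\mathcal D_v(M)$, fix $(p,i)$ and take the submatrix formed by the columns $(p,i,\cdot)$. Apply $\mathcal S'_\ell$, and store the result in positions $(p,i,\cdot)$. For $M=M_v$, the submatrix is $(\mathbf e_q)_p(a_v)_i\,a_{v'}c_u^\top$, and the result is $(\mathbf e_q)_p(a_v)_i\,c_v$. Thus $\mathcal D_v(M_v)=\psi_v$.

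In both cases the submatrices partition the columns of $M$, and each has rank at most $\operatorname{rank}M$. Summing squared norms over the submatrices shows that both maps inherit the RIP bound and the operator norm bound of the sketches.

**Part 2.** By induction on the level, $c_v$ depends only on the bits outside the subtree of $v$. At a leaf we have $\psi_v=\mathbf e_q\otimes\mathbf e_{z_v}\otimes c_v$, and the update does not change $c_v$.

Let $L_f$ send $\mathbf e_q\otimes\mathbf e_b$ to $\mathbf e_{q'}\otimes\mathbf e_{b'}$, where $(q',b')=f(q,b)$. It has four unit columns, so its norm is at most $2$. The required map is $L_f\otimes I$.

**Part 3.** A sketch changes the norm of a rank-one matrix by a factor in $[1/2,2]$. Expand $a_v$, $a_{v'}$ and $c_u$ down to unit vectors. This uses one sketch for each proper ancestor of $u$, and one for each internal node off the path from the root to $u$. That makes fewer than $w$ sketches. Since $\|M_v\|=\|a_{v'}\|\|a_v\|\|c_u\|$, the claim follows. ∎

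### B.2. Proof for Prop. 2

*Proof.* Let $\operatorname{rank}X\le K$. Every block $X_t$ then has rank at most $K$. Hence the vector
$$
\big(\mathcal G_1(X_1),\dots,\mathcal G_r(X_r),X_{\rm off}\big)
$$
has squared norm between $(1-\theta)\|X\|^2$ and $(1+\theta)\|X\|^2$. Its distance from $\mathcal A_0(X)$ is
$$
\eta\Big(\sum_{t=2}^r\|\mathcal B_t(X_{t-1})\|^2\Big)^{1/2}\le\theta\|X\| .
$$
Therefore
$$
(1-2\theta)\|X\|\le\|\mathcal A_0(X)\|\le(1+2\theta)\|X\|.
$$
Squaring and using $4\theta^2\le\theta$ gives $\delta_K(\mathcal A_0)\le5\theta$.

For $t\ge2$, the $t$-th component of $\mathcal A_0(\bar X)$ is $\eta^{t-1}(\mathcal G_t(M_t)-\mathcal B_t(M_{t-1}))$. It vanishes by (1). ∎

### B.3. Proof for Prop. 3

*Proof.* Put $\bar E=\max\{E_t,\zeta\}$. Since $\|Z-B\|\le\|\bar X-B\|$, we have
$$
\|Z-\bar X\|^2\le2\langle B-\bar X,Z-\bar X\rangle,\qquad
B-\bar X=(I-\mathcal A^*\mathcal A)(X^t-\bar X)+\mathcal A^*\xi .
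$$
The matrices $X^t-\bar X$ and $Z-\bar X$ have ranks at most $3r$ and $2r$. Lemma 8, (A1) and (A2) give
$$
\|Z-\bar X\|\le\tfrac14E_t+2\sqrt{9/8}\,\|\xi\|\le\tfrac25\bar E. \tag{5}
$$

Let $\Delta=X^{t+1}-\bar X$, and let $\Delta'$ be its orthogonal projection onto $\mathcal T$. Then $\Delta=\Delta'-W$, with $W$ as in Lemma 9. The optimality condition for (HTP3) gives $\langle\mathcal A(\Delta)-\xi,\mathcal A(\Delta')\rangle=0$. The ranks of $\Delta$ and $\Delta'$ are at most $3r$ and $2r$, so Lemma 8 yields
$$
\|\Delta'\|^2=\langle\Delta,\Delta'\rangle\le\Big(\tfrac18E_{t+1}+\sqrt{9/8}\,\|\xi\|\Big)\|\Delta'\| .
$$
Because $E_{t+1}>\zeta\ge20\|\xi\|$, we obtain $\|\Delta'\|\le E_{t+1}/5$. The triangle inequality then gives
$$
E_{t+1}\le\tfrac54\|W\|. \tag{6}
$$

The first claim of Lemma 9, together with (5) and (6), gives $E_{t+1}\le\bar E/2$. As $E_{t+1}>\zeta$, this forces $\bar E=E_t$. The second claim of Lemma 9 now gives
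$$
E_{t+1}\le\frac{E_t^2}{5\sigma_j}+\frac54\tau_j .
$$
Bounding the sum by twice its larger term proves (2). ∎

## C. Proofs for Section 3

### C.1. Proof for Theorem 4

*Proof.* Apply Prop. 1 with $h=\lceil\log T\rceil$, $K=cr$ and $\theta=\delta/6$. Then $w<2T$ and $\log D=O(\log^2T)$.

**The walk.** Assign a leaf to each input and each gate of $\Gamma$. Initially the input leaves hold $x$, all other leaves hold $0$, and $q=0$.

Process the gates in topological order. For a gate stored at leaf $k$, with arguments stored at leaves $i$ and $j$, the head makes three round trips from the root:

1. At leaf $i$, it sets $q\leftarrow z_i$.
2. At leaf $j$, it sets $q\leftarrow\mathrm{NAND}(q,z_j)$.
3. At leaf $k$, it sets $z_k\leftarrow q$.

This defines a walk $u_0,\dots,u_r$ with $r=6gh$ steps, which does not depend on $x$. Let $(z^t,q^t)$ be the configuration during step $t$. Then $q^r=\Gamma(x)$.

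**The chain.** Let $v_t$ be the lower endpoint of the edge used in step $t$. Define
$$
(\mathcal G_t,\mathcal H_t)=
\begin{cases}
(\mathcal U_{v_t},\mathcal D_{v_t}),&\text{if step }t\text{ goes down},\\
(\mathcal D_{v_t},\mathcal U_{v_t}),&\text{if step }t\text{ goes up}.
\end{cases}
$$
By part 1 of Prop. 1, $\mathcal G_t$ sends $M_{v_t}(z,q)$ to $\psi_{u_{t-1}}(z,q)$, and $\mathcal H_t$ sends it to $\psi_{u_t}(z,q)$.

For $2\le t<r$, let $\mathcal L_t$ be the update map from part 2 of Prop. 1 if $u_{t-1}$ is a leaf, and the identity otherwise. The node $u_{r-1}$ is not a leaf, because $h\ge2$. Let $\mathcal L_r=(\mathbf e_1\mathbf e_1^\top)\otimes I$, which multiplies $\psi_{u_{r-1}}(z,q)$ by $q$.

Put $\mathcal B_t=\mathcal L_t\mathcal H_{t-1}$, and
$$
M_t=M_{v_t}(z^t,q^t)\quad(t<r),\qquad M_r=\Gamma(x)\,M_{v_r}(z^r,q^r).
$$
For $2\le t<r$,
$$
\mathcal B_t(M_{t-1})=\mathcal L_t\,\psi_{u_{t-1}}(z^{t-1},q^{t-1})=\psi_{u_{t-1}}(z^t,q^t)=\mathcal G_t(M_t).
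$$
For $t=r$, both sides equal $\Gamma(x)\,\psi_{u_{r-1}}(z^r,q^r)$. Hence (1) holds.

**The instance.** Each $\mathcal B_t$ has operator norm at most $2D$. Let $\eta$ be a power of two in $[\theta/(4D),\theta/(2D)]$. Each block has sides at most $2D^2$, so we may take $d=2rD^2$.

Prop. 2 gives a map $\mathcal A_0$, independent of $x$, with $\delta_K(\mathcal A_0)\le5\theta$. It also gives a matrix $\bar X$ with
$$
\mathcal A_0(\bar X)=\big(\psi_{\rm root}(z^1,0),0,\dots,0\big). \tag{7}
$$

Let $n$ be the least power of four with $n\ge2C_0\theta^{-2}Kd$. Draw an independent $G$ as in Lemma 7, and put $\mathcal A=G\mathcal A_0$. Let $y(x)$ be $G$ times the right side of (7), so that $y(x)=\mathcal A(\bar X)$.

Lemma 7 applies because $1+5\theta\le2$, and it gives $\delta_K(\mathcal A)\le6\theta=\delta$. The total failure probability is at most $(2h+1)e^{-4K}<0.01$, since $K\ge6h$.

**The solution.** The blocks of $\bar X$ share no rows or columns. The first $r-1$ blocks have rank one, and the last has rank $\Gamma(x)$. This proves property 1.

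The nonzero singular values of $\bar X$ are the nonzero numbers among $\eta^{t-1}\|M_t\|$. By part 3 of Prop. 1, properties 2 and 3 hold, the latter for the last block, with
$$
\beta=w+r\log(1/\eta)=O(T\log^3T).
$$

**The cost.** The edge and the update in step $t$ are determined by $t$ and the description of gate number $\lceil t/(6h)\rceil$. Each entry of $\mathcal A_0$ is $0$, $1$, an entry of a sketch, or $-\eta$ times a sum of at most four entries of a sketch. All entries can therefore be computed in parallel, without evaluating $\Gamma$.

The output dimensions of the sketches and of $G$ are powers of four. Hence the entries of $\mathcal A_0$ and $G$ are dyadic, with $O(\log^2T)$ bits. Forming $\mathcal A_0$ and $G\mathcal A_0$ takes size $2^{O(\log^2T)}$ and depth $O(\log^2T)$.

It remains to compute $a_{\rm root}$ for the initial memory. We proceed level by level from the leaves. At each level the bit length at most doubles, plus $O(\log^2T)$, so it stays $O(T\log^2T)$. Each entry is a scaled signed sum of at most $D^2$ products of two entries from the level below. One level thus takes size $2^{O(\log^2T)}$ and depth $O(\log^2T)$. There are $h$ levels, followed by one multiplication by $G$, so the total depth is $O(\log^3T)$. ∎

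### C.2. Proof for Corollary 5

*Proof.* Outputs can be treated in parallel, so let $\Gamma$ have one output. Fix random bits for which the conclusions of Theorem 4 hold. Set
$$
R=2^{2\beta},\qquad \varepsilon=2^{-2\beta-2-\lceil\log r\rceil}.
$$
For every $x$, the pair $(\mathcal A,y(x))$ satisfies the promise. Moreover,
$$
\log N=O(\log^2T),\qquad r+\log R+\log(1/\varepsilon)=O(T\log^3T).
$$

Compute $y(x)$ and run the solver. If the solver returns the rank, property 1 gives $\Gamma(x)$. If it returns a matrix, the error is at most
$$
\varepsilon\sqrt r\,2^\beta\le2^{-\beta-2}.
$$
By property 3, $\Gamma(x)=1$ exactly when the last block of that matrix has norm above $2^{-\beta-1}$. This test is a comparison of a sum of squares, and it takes depth $\mathrm{polylog}\,T$.

For a randomized solver we use the argument of Adleman (1978). The majority of $O(T)$ parallel runs errs with probability less than $2^{-T}$ on each input. Some fixed choice of random bits is then correct on all inputs. The resulting circuit has the stated size and depth. ∎

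### C.3. Proof for Theorem 6

*Proof.* By Prop. 3, the error at least halves until it is at most $\zeta$, and it never exceeds $\zeta$ afterwards. Let $t^*$ be the first time with $E_t\le\zeta$.

For $t<t^*$, let $j(t)$ be the number of singular values of $\bar X$ that exceed $E_t$. This number is nondecreasing in $t$. By (2) with $j=j(t)$, every step $t\le t^*-2$ falls into one of three cases.

**Case I.** $j(t+1)>j(t)$. This happens at most $r$ times.

**Case II.** $j(t+1)=j(t)$ and $E_{t+1}\le\frac52\tau_{j(t+1)}$. Since the errors at least halve,
$$
\sum_{t<t^*}\frac{\tau_{j(t)}^2}{E_t^2}
=\sum_{i=1}^r\ \sum_{t<t^*:\,E_t\ge\sigma_i}\frac{\sigma_i^2}{E_t^2}\le\frac{4r}3 .
$$
Each step in this case accounts for a distinct term of the left side that is at least $4/25$. There are therefore at most $25r/3$ such steps.

**Case III.** $j(t+1)=j(t)=j\ge1$ and $E_{t+1}\le E_t^2/(2\sigma_j)$. With $\sigma_{r+1}=0$, put
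$$
\gamma_j=\log\frac{\max\{\sigma_j,\zeta\}}{\max\{\sigma_{j+1},\zeta\}},\qquad\text{so that}\qquad \sum_{j=1}^r\gamma_j=\log\frac{\sigma_1}\zeta .
$$
While $j(t)=j$, the quantity $\lambda_t=\log(2\sigma_j/E_t)$ increases and stays in $[1,1+\gamma_j]$. A step in this case at least doubles it. Hence there are at most $\log(1+\gamma_j)$ such steps for each $j$.

Adding the three counts and using the concavity of the logarithm, we get
$$
t^*\le1+\frac{28r}3+\sum_{j=1}^r\log(1+\gamma_j)\le11r+r\log\Big(1+\frac1r\log\frac{\sigma_1}\zeta\Big).
$$
This proves (3).

For (4), let $t_0=\lceil\log(\sqrt r\,\sigma_1/\sigma_{\min})\rceil$. There is nothing to prove if $t^*\le t_0$. Otherwise $E_{t_0}\le2^{-t_0}\sqrt r\,\sigma_1\le\sigma_{\min}$.

Apply (2) with $j=\operatorname{rank}\bar X$, for which $\tau_j=0$. The quantity $\log(2\sigma_{\min}/E_t)$ is at least $1$ at time $t_0$, and it at least doubles in each step up to time $t^*-1$. At that time it is less than $\log(2\sigma_{\min}/\zeta)$. Therefore
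$$
t^*\le t_0+1+\log\log\frac{2\sigma_{\min}}\zeta ,
$$
which gives (4). ∎
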